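# Sharp bounds for the derivatives of the barrier relaxation of bilevel programs with a strongly convex lower level

Claude

*Autonomous unpublished manuscript*

**Abstract:** Du, Xu and Duan solve bilevel programs through a Tikhonov-regularized barrier relaxation, and pass to the limit by assuming that certain multipliers stay bounded. This paper determines how well the derivatives of the relaxed lower-level solution $y^\varepsilon$ approximate those of the exact solution $y$ without this assumption and without any rank condition. The lower level has $C^k$ data with $k\ge2$, a strongly convex objective, convex constraints, locally uniformly bounded feasible sets, and Slater points. In a quadratic example with two lower-level variables, the $L^q$ error of the derivatives is at least $\varepsilon^{1/q-1/2}/105$ for all small $\varepsilon$, so convergence fails for every $q\ge 2$. A second example excludes every convergence exponent above $1/2-1/k$. Both lower bounds are sharp. The derivatives are bounded in $L^2$ and converge in $L^q$ for $1\le q<2$, and for $k\ge3$ the error is $O(\varepsilon^{\min\{1/q-1/2,\;1/2-1/k\}})$ up to a logarithmic factor. In particular $y$ belongs locally to $W^{1,2}$, and the exponent 2 cannot be increased even for $C^\infty$ data.

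**Keywords:** bilevel program; Tikhonov-regularized interior penalty; gradient consistency; lower bound; Sobolev regularity

**MR Subject Classification:** 90C30; 90C31

## §1 Introduction

In a bilevel program a leader chooses $x$, a follower answers with a solution $y$ of a problem that depends on $x$, and the leader's cost depends on both choices. Such models arise in pricing, network design and contract theory (see [1]). This paper considers the problem

$$(\mathrm{BP})\quad \min_{x,y}\ F(x,y)\quad \text{s.t.}\quad G(x,y)\le 0,\quad y\in S(x), \tag{1}$$

where $F$ and $G$ are continuously differentiable on $\mathbf R^{n_1}\times\mathbf R^{n_2}$ and $S(x)$ is the solution set of the convex program

$$(\mathrm P_x)\quad \min_{y\in Y(x)} f(x,y),\qquad Y(x):=\{y:\ g_i(x,y)\le 0,\ i=1,\dots,l\}. \tag{2}$$

If $f$ is strongly convex in $y$ and Slater's condition holds, then $S(x)$ consists of one point $y(x)$, and the leader minimizes $\varphi(x):=F(x,y(x))$. The map $y(\cdot)$ is continuously differentiable under the linear independence constraint qualification (LICQ) and strict complementarity [2]. It is locally Lipschitz under a constant rank condition [3, 4]. Without a rank condition it is Hölder continuous with exponent $1/2$ [5] and Lipschitz at each point, but Robinson's example [6] shows that it need not be locally Lipschitz. A recent account is [7].

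To obtain a smooth problem, Borges, Sagastizábal and Solodov [8] replace $y(x)$ by the minimizer $y^\varepsilon(x)$ of

$$f^r_\varepsilon(x,y):=f(x,y)-\varepsilon\sum_{i=1}^l\ln(-g_i(x,y))+\frac{\varepsilon r}{2}\|y\|^2 \tag{3}$$

over $\{y: g(x,y)<0\}$, where $r\ge0$ is fixed. Du, Xu and Duan [9] apply sequential quadratic programming (SQP) to the relaxation

$$(\mathrm P^\varepsilon)\quad \min_{x,y}\ F(x,y)\quad\text{s.t.}\quad G(x,y)\le0,\quad \nabla_y f^r_\varepsilon(x,y)=0, \tag{4}$$

which we consider on the domain $g<0$ of (3). Its reduced objective is $\varphi_\varepsilon(x):=F(x,y^\varepsilon(x))$. With $L:=f+u^\top g$ and $u_i=-\varepsilon/g_i$, implicit differentiation gives

$$\nabla\varphi_\varepsilon=\nabla_xF+\nabla^2_{xy}L\,\mu+\sum_{i=1}^l p_i\nabla_xg_i,\qquad \mu:=-(\nabla^2_{yy}f^r_\varepsilon)^{-1}\nabla_yF,\qquad p_i:=\frac{\varepsilon}{g_i^2}\nabla_yg_i^\top\mu . \tag{5}$$

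The convergence theorem [9, Theorem 3.3] assumes that the multipliers corresponding to $p$ stay bounded along the iterates, and [9, Theorem 3.4] derives this from a rank condition. This raises the question of how much first-order information the relaxation retains when nothing is assumed about $p$.

Earlier answers need more structure. Under lower-level LICQ, [10] proves convergence of the barrier gradients at points of strict complementarity. Under LICQ and a strong second-order condition, [11] shows that the derivatives of a barrier-type smoothing accumulate in an upper estimate of the Clarke Jacobian. For a fixed polyhedron, [12] bounds the errors in $y$ and $\varphi$. The effect of losing the regularity conditions on the sensitivity formulas is discussed in [13]. For semialgebraic data, limits of gradients are described qualitatively by [14]. To our knowledge, no convergence rate for the derivatives was known under strong convexity and Slater's condition alone, nor any convergence theorem for general $C^2$ data.

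This paper finds the worst-case exponent. The setting is that of [9], with $\nabla^2_{yy}f$ positive definite and $f,g\in C^k$, $k\ge2$. Put

$$\beta(k,q):=\min\Big\{\frac1q-\frac12,\ \frac12-\frac1k\Big\}. \tag{6}$$

We prove three limitations.

1. The local $L^q$ norm of $\nabla y^\varepsilon-\nabla y$ admits no general bound $O(\varepsilon^{\beta'})$ with $\beta'>\beta(k,q)$. For $q\ge2$ it need not tend to zero, even for quadratic data (Theorems 4.1 and 4.2).
2. Strict local minimizers of $(\mathrm P^\varepsilon)$ can converge to a point that is not weakly stationary, with $u$ and $\mu$ bounded and $\|p\|$ of order $\varepsilon^{-1/2}$ (Theorem 4.3).
3. For one $C^\infty$ problem, no approximation of $y$ with Lipschitz constant $O(\varepsilon^{-1/2})$, which is the bound satisfied by $y^\varepsilon$, improves the exponent $1/q-1/2$ for $1\le q\le2$ (Theorem 4.4).

We also prove the matching upper bounds. The derivatives $\nabla y^\varepsilon$ are locally bounded in $L^2$ (Theorem 2.1) and converge in $L^q$ for $1\le q<2$ (Theorem 3.1). For these $q$ and $k\ge3$, the error is $O(\varepsilon^{\beta(k,q)})$ up to a power of $\ln(1/\varepsilon)$ (Theorem 3.2). All results concern the relaxation itself, independently of the method used to solve it.

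§2 contains preliminaries and the $L^2$ bound. §3 proves convergence of the derivatives. §4 gives the examples and lower bounds, and §5 concludes.

## §2 Preliminaries and the relaxed lower-level problem

We write $\|\cdot\|$ for the Euclidean norm, $|E|$ for Lebesgue measure and $\#E$ for cardinality. The tangent cone $T_\Gamma(\xi)$ of a set $\Gamma\subset\mathbf R^n$ at $\xi\in\Gamma$ consists of the limits of $(\xi^j-\xi)/t_j$ with $\xi^j\in\Gamma$ and $t_j\searrow0$. A *semialgebraic family* is the collection of fibres in $\mathbf R^n$ of one semialgebraic subset of $\mathbf R^{n'}\times\mathbf R^n$.

We use the following decomposition theorem of Kurdyka [15], in the version for families given by Kurdyka and Parusiński [16].

**Proposition 2.1** For every semialgebraic family there are constants $N$ and $M$ with the following property. Each member of the family is a union of at most $N$ sets, and any two points $\xi,\xi'$ of one of these sets are joined within it by a rectifiable arc of length at most $M\|\xi-\xi'\|$.

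**Lemma 2.1** For every semialgebraic family there are constants $N$ and $M$ such that, for each member $\Gamma$ and each $\tau>0$, the set

$$\Gamma_\tau:=\{\xi\in\Gamma:\ |v_1|\le\tau\|v\|\ \text{ for all } v\in T_\Gamma(\xi)\}$$

is a union of at most $N$ sets on each of which $|\xi_1-\xi_1'|\le M\tau\|\xi-\xi'\|$.

**Proof** The sets $\Gamma_\tau$ are defined by one first-order formula in $\xi$, $\tau$ and the parameters of $\Gamma$. By the Tarski–Seidenberg theorem they form a semialgebraic family. Apply Proposition 2.1 to this family, and parametrize a joining arc by arc length. The arc lies in $\Gamma_\tau$, and almost everywhere its velocity is a unit vector tangent to $\Gamma$. The first component of the velocity therefore has modulus at most $\tau$. Integration gives the claim. ∎

We now turn to the lower-level problem.

**Assumption 2.1** The map $Y$ is uniformly bounded near every $x\in\mathbf R^{n_1}$.

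**Assumption 2.2** For every $x$ there is a $y$ with $g(x,y)<0$.

**Assumption 2.3** The functions $f$ and $g_i$ are of class $C^k$ for an integer $k\ge2$, each $g_i$ is convex in $y$, and $\nabla^2_{yy}f$ is positive definite everywhere.

For $k=2$, the only addition to the lower-level assumptions of [9] is positive definiteness. Some such condition is needed, because the minimizer of $xy$ over $|y|\le1$ jumps at $x=0$.

Fix a compact convex set $X\subset\mathbf R^{n_1}$ with nonempty interior and a closed ball $B$ that contains $Y(x)$ for all $x\in X$. Choose $\gamma>0$ with $\nabla^2_{yy}f\succeq\gamma \mathrm{Id}$ on $X\times B$. The letter $C$ denotes constants that may depend on the data, $X$, $r$ and $q$, but not on $x\in X$ or $\varepsilon\in(0,1]$.

The function (3) is strongly convex in $y$ on its bounded open domain and tends to $+\infty$ at the boundary. Hence $y^\varepsilon(x)$ exists and is unique. Together with $u^\varepsilon_i:=-\varepsilon/g_i(x,y^\varepsilon)>0$ it satisfies

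$$\nabla_yL(x,y^\varepsilon,u^\varepsilon)+\varepsilon r y^\varepsilon=0,\qquad g_i(x,y^\varepsilon)=-\varepsilon/u_i^\varepsilon . \tag{7}$$

By the implicit function theorem, $y^\varepsilon$ and $u^\varepsilon$ are $C^1$ in $x$. The next lemma is essentially contained in [8].

**Lemma 2.2** Under Assumptions 2.1–2.3, $\|u^\varepsilon(x)\|\le C$ and $\|y^\varepsilon(x)-y(x)\|\le C\sqrt\varepsilon$ on $X$.

**Proof** By (7), $y^\varepsilon$ minimizes $L(x,\cdot,u^\varepsilon)+\frac{\varepsilon r}2\|\cdot\|^2$. The minimum value is at least $f(x,y^\varepsilon)-l\varepsilon\ge f(x,y(x))-l\varepsilon$. Thus, for $w\in Y(x)$,

$$f(x,y(x))+\frac\gamma2\|w-y^\varepsilon\|^2\le f(x,w)+(u^\varepsilon)^\top g(x,w)+C\varepsilon .$$

The choice $w=y(x)$ gives the second bound. By compactness there is a $\delta>0$ such that each $x\in X$ has a point $w$ with $g_i(x,w)\le-\delta$ for all $i$. This choice gives $\delta\sum_iu_i^\varepsilon\le C$. ∎

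**Lemma 2.3** Let Assumptions 2.1–2.3 hold. At $(x,y^\varepsilon(x),u)$, where $x\in X$ and $u=u^\varepsilon(x)$, put $H:=\nabla^2_{yy}L+\varepsilon r\,\mathrm{Id}$. If

$$Hw+\sum_{i=1}^l\pi_i\nabla_yg_i=\zeta,\qquad \nabla_yg_i^\top w-\frac{\varepsilon}{u_i^2}\pi_i=\chi_i,\quad i=1,\dots,l, \tag{8}$$

then

$$\gamma\|w\|^2\le w^\top\zeta-\pi^\top\chi,\qquad \|w\|+\sqrt\varepsilon\,\|\pi\|\le C\big(\|\zeta\|+\varepsilon^{-1/2}\|\chi\|\big). \tag{9}$$

**Proof** Multiply the first equation by $w^\top$ and substitute the second. This gives

$$w^\top Hw+\varepsilon\sum_i\pi_i^2/u_i^2=w^\top\zeta-\pi^\top\chi .$$

Both inequalities follow from $H\succeq\gamma\mathrm{Id}$, $u_i\le C$ and the Cauchy–Schwarz inequality. ∎

The pair $(\mu,p)$ in (5) solves (8) with $\zeta=-\nabla_yF$ and $\chi=0$. Hence

$$\|\mu\|\le C,\qquad \|p\|\le C\varepsilon^{-1/2}. \tag{10}$$

From now on we restrict the problem to a segment $\{x^0+td:\ t\in I\}\subset X$, where $\|d\|=1$ and $I$ is a compact interval. We regard the data as functions of $(t,y)$ and write a dot for $d/dt$. The constants $C$ do not depend on the segment. Differentiation of (7) shows that

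$$(\dot y^\varepsilon,\dot u^\varepsilon)\ \text{ solves (8) with }\ \zeta=-\partial_t\nabla_yL,\quad \chi=-\partial_tg. \tag{11}$$

**Theorem 2.1** Under Assumptions 2.1–2.3, on every segment in $X$,

$$\max_I\|\dot y^\varepsilon\|\le C\varepsilon^{-1/2},\qquad \int_I\|\dot y^\varepsilon\|^2dt\le C. \tag{12}$$

Moreover $y$ is absolutely continuous on $I$, $\int_I\|\dot y\|^2dt\le C$, and $\dot y^\varepsilon\to\dot y$ weakly in $L^2(I)$.

**Proof** The first bound follows from (9) and (11). For the second, let $V(t):=(\partial_tL)(t,y^\varepsilon(t),u^\varepsilon(t))$. This is the familiar derivative of the optimal value of (3) (cf. [2]), and it is bounded by Lemma 2.2. We have

$$\dot V=\partial_t^2L+(\dot y^\varepsilon)^\top\partial_t\nabla_yL+(\dot u^\varepsilon)^\top\partial_tg .$$

The first inequality in (9) now gives

$$\gamma\|\dot y^\varepsilon\|^2\le \dot V-\partial_t^2L-2(\dot y^\varepsilon)^\top\partial_t\nabla_yL\le \dot V+C+\frac\gamma2\|\dot y^\varepsilon\|^2 .$$

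Integration proves (12). The remaining claims follow from weak compactness in $L^2(I)$ and the uniform convergence $y^\varepsilon\to y$. ∎

## §3 Convergence of the derivatives of the relaxed problem

The error $y^\varepsilon-y$ has size $O(\sqrt\varepsilon)$, so its derivative is large in the mean only if it crosses the same levels many times. We count crossings by replacing the data with Taylor polynomials and using semialgebraic geometry, an idea due to Yomdin (see [17]).

A direct replacement is not enough here, because very small changes in the constraint gradients can change $\dot y^\varepsilon$ completely. We therefore keep the Taylor remainders as additional coordinates.

For $0<h\le1$, let $\omega(h)>0$ be any number with the following property. For every segment and every point of $I\times B$, each of $f,g_1,\dots,g_l$ differs from its Taylor polynomial of degree $k$ at that point by a function whose Hessian has norm at most $\omega(h)$ on the ball of radius $h$ about the point. We may always take $\omega(h)=Ch^{k-2}$. For $k=2$ we may arrange that $\omega(h)\to0$ as $h\to0$. For polynomial data of degree at most $k$, any positive number will do.

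Put

$$z(t):=(t,y^{\varepsilon}(t),y^{\varepsilon/2}(t)),\qquad \Delta(t):=e^\top z(t),$$

where $e=(e_0,e_1,e_2)\in\mathbf R\times\mathbf R^{n_2}\times\mathbf R^{n_2}$ and $\|e_1\|,\|e_2\|\le1$. The crossings of the level $\sigma$ with speed above $\lambda>0$ form the set

$$E(\sigma,\lambda):=\{t\in I:\ \Delta(t)=\sigma,\ |\dot\Delta(t)|>\lambda\}.$$

For measurable $W\subset I$, the area formula [18] gives

$$\int_{W\cap\{|\dot\Delta|>\lambda\}}|\dot\Delta|\,dt=\int_{\mathbf R}\#\big(W\cap E(\sigma,\lambda)\big)\,d\sigma. \tag{13}$$

**Lemma 3.1** Let Assumptions 2.1–2.3 hold. There are constants $N=N(n_2,l,k)$ and $C_1$, independent of the segment and of $\varepsilon,e,\sigma,\lambda,h,\omega$, with the following property. If $E\subset E(\sigma,\lambda)$ and $\operatorname{diam}z(E)\le h\le1$, then $E$ is a union of at most $N$ sets on each of which

$$|t-t'|\le C_1\frac{\omega(h)(h+\sqrt\varepsilon)}{\lambda\sqrt\varepsilon}\,\|z(t)-z(t')\|. \tag{14}$$

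**Proof** Write $\omega=\omega(h)$, $g_0=f$, $\varepsilon_1=\varepsilon$ and $\varepsilon_2=\varepsilon/2$. We may assume $E\neq\emptyset$ and fix $t_*\in E$. For $\nu=1,2$ and $i=0,\dots,l$, let $P_i^\nu$ be the Taylor polynomial of degree $k$ of $g_i$ at $(t_*,y^{\varepsilon_\nu}(t_*))$, and let $R_i^\nu:=g_i-P_i^\nu$. The ball of radius $h$ about this point contains $(t,y^{\varepsilon_\nu}(t))$ for all $t\in E$. On this ball

$$\|\nabla^2R_i^\nu\|\le\omega,\qquad \|\nabla R_i^\nu\|\le h\omega. \tag{15}$$

Introduce the variables $\xi=(t,y^1,y^2,(\alpha_i^\nu),(\rho_i^\nu))$, where $\alpha_i^\nu\in\mathbf R$ and $y^\nu,\rho_i^\nu\in\mathbf R^{n_2}$. Define

$$\hat g_i^\nu:=P_i^\nu(t,y^\nu)+h\omega\alpha_i^\nu,\qquad \hat a_i^\nu:=\nabla_yP_i^\nu(t,y^\nu)+\omega\rho_i^\nu,$$

and put $\hat u_i^\nu:=-\varepsilon_\nu/\hat g_i^\nu$ for $i\ge1$. Let $\Gamma$ be the set of all $\xi$ such that $\hat g_i^\nu<0$ for $i\ge1$ and $\nu=1,2$, and

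$$\hat a_0^\nu+\sum_{i=1}^l\hat u_i^\nu\hat a_i^\nu+\varepsilon_\nu ry^\nu=0\quad(\nu=1,2),\qquad e^\top(t,y^1,y^2)=\sigma. \tag{16}$$

Regard the coefficients of the $P_i^\nu$ and the quantities $\varepsilon,r,h,\omega,e,\sigma$ as parameters. Then $\Gamma$ belongs to one semialgebraic family that depends only on $(n_2,l,k)$.

For $t\in E$, define $\xi(t)$ by

$$y^\nu=y^{\varepsilon_\nu}(t),\qquad \alpha_i^\nu=\frac{R_i^\nu(t,y^\nu)}{h\omega},\qquad \rho_i^\nu=\frac{\nabla_yR_i^\nu(t,y^\nu)}{\omega}.$$

At $\xi(t)$ the functions $\hat g_i^\nu$, $\hat a_i^\nu$, $\hat u_i^\nu$ take the exact values $g_i$, $\nabla_yg_i$, $u_i^{\varepsilon_\nu}$. Hence $\xi(t)\in\Gamma$ by (7). By (15),

$$\|\xi(t)-\xi(t')\|\le C\|z(t)-z(t')\|,\qquad t,t'\in E. \tag{17}$$

Let $v\in T_\Gamma(\xi(t))$, and let $\delta$ denote differentiation along $v$. By (15),

$$\delta\hat g_i^\nu=\partial_tg_i\,\delta t+\nabla_yg_i^\top\delta y^\nu+O(h\omega\|v\|),\qquad \delta\hat a_i^\nu=\partial_t\nabla_yg_i\,\delta t+\nabla^2_{yy}g_i\,\delta y^\nu+O(\omega\|v\|).$$

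We also have $\delta\hat g_i^\nu=\varepsilon_\nu\,\delta\hat u_i^\nu/(u_i^{\varepsilon_\nu})^2$ for $i\ge1$.

Since $v$ is tangent to $\Gamma$, the equations (16) may be differentiated along $v$. The multipliers are bounded, so $(\delta y^\nu,\delta\hat u^\nu)$ solves (8) for the parameter $\varepsilon_\nu$ with

$$\zeta=-\partial_t\nabla_yL\,\delta t+O(\omega\|v\|),\qquad \chi=-\partial_tg\,\delta t+O(h\omega\|v\|).$$

Subtract $\delta t$ times the system (11) and apply (9). The vectors $w^\nu:=\delta y^\nu-\dot y^{\varepsilon_\nu}(t)\,\delta t$ then satisfy

$$\|w^\nu\|\le C\omega(1+h/\sqrt\varepsilon)\|v\|.$$

The last equation in (16) gives $\dot\Delta(t)\,\delta t+e_1^\top w^1+e_2^\top w^2=0$. As $|\dot\Delta(t)|>\lambda$, we obtain

$$|\delta t|\le\tau\|v\|,\qquad \tau:=C\omega(1+h/\sqrt\varepsilon)/\lambda .$$

Thus $\xi(E)\subset\Gamma_\tau$. Lemma 2.1 and (17) give (14). ∎

**Theorem 3.1** Under Assumptions 2.1–2.3, on every segment in $X$ we have $\dot y^\varepsilon\to\dot y$ in $L^q(I)$ as $\varepsilon\searrow0$, for each $1\le q<2$.

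**Proof** We may take $k=2$ and $\omega(h)\to0$. In view of the $L^2$ bounds of Theorem 2.1, it suffices to prove convergence in measure of each coordinate $\dot y_j^\varepsilon$. Fix $\lambda>0$ and $Q\ge1$. The constants $C$ below do not depend on $\lambda$ or $Q$.

By the theorems of Lusin and Egorov, there is a compact set $K\subset I$ with $|I\setminus K|\le1/Q$ on which $\dot y$ exists and is continuous, and such that

$$y(t)-y(t_0)-\dot y(t_0)(t-t_0)=o(|t-t_0|)\quad\text{uniformly in } t_0\in K .$$

Let $W_\varepsilon$ be the set of $t\in I$ such that $\|z(t')-z(t)\|\le Q|t'-t|$ for all $t'\in I$. The Hardy–Littlewood maximal inequality and (12) give $|I\setminus W_\varepsilon|\le C/Q$.

For small $\varepsilon$, divide $I$ into at most $C/(Q\sqrt\varepsilon)$ intervals $J$ of length at most $Q\sqrt\varepsilon$. Suppose that $J$ contains a point $t_0\in K$, and take $\Delta(t)=y_j^\varepsilon(t)-\dot y_j(t_0)t$. The following statements hold for all sufficiently small $\varepsilon$, uniformly in $J$.

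(i) The set $\Delta(J)$ has diameter at most $C\sqrt\varepsilon$, by Lemma 2.2 and the choice of $K$.

(ii) On $J\cap K$ we have $|\dot y_j-\dot y_j(t_0)|\le\lambda$.

(iii) The set $z(J\cap W_\varepsilon)$ has diameter at most $h:=Q^2\sqrt\varepsilon\le1$, and $C_1\omega(h)(Q^2+1)Q<\lambda$.

By (iii), a subset of $J\cap W_\varepsilon$ on which (14) holds has at most one point. Lemma 3.1 therefore gives $\#(J\cap W_\varepsilon\cap E(\sigma,\lambda))\le N$ for every $\sigma$. By (i) and (13),

$$\big|J\cap W_\varepsilon\cap\{|\dot\Delta|>\lambda\}\big|\le C\sqrt\varepsilon/\lambda .$$

Summing over $J$ and using (ii), we find

$$\limsup_{\varepsilon\searrow0}\big|\{t\in I:\ |\dot y_j^\varepsilon-\dot y_j|>2\lambda\}\big|\le\frac CQ\Big(1+\frac1\lambda\Big).$$

Now let $Q\to\infty$. ∎

To obtain a rate, we alternate between Lemma 3.1 and the $L^2$ bound.

**Lemma 3.2** Let Assumptions 2.1–2.3 hold with $k\ge3$, and let $\Delta$ be a coordinate of $y^\varepsilon-y^{\varepsilon/2}$. For all sufficiently small $\varepsilon$, all $\sigma$ and all $\lambda\ge\varepsilon^{1/2-1/k}$,

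$$\#E(\sigma,\lambda)\le C(\lambda\sqrt\varepsilon)^{-1/(k-1)}\big(\ln(1/\varepsilon)\big)^{\log_2N}. \tag{18}$$

**Proof** By (12) the set is empty unless $\lambda\sqrt\varepsilon\le C$, which we assume. Take $\omega(h)=C_2h^{k-2}$ and put

$$h_0:=c_0(\lambda\sqrt\varepsilon)^{1/(k-1)},$$

where the constant $c_0>0$ is so small that $h_0\le1$ and $C_1C_2c_0^{k-1}\le1/4$. Then $h_0\ge c_0\varepsilon^{1/k}$. Since $k\ge3$, we have $\sqrt\varepsilon/h_0\le\varepsilon^{1/7}$ for small $\varepsilon$.

By (12), $I$ can be divided into at most $C/h_0$ intervals $J$ with $\int_J\|\dot z\|^2dt\le h_0$. On such an interval the Cauchy–Schwarz inequality gives

$$\|z(t)-z(t')\|^2\le h_0|t-t'|. \tag{19}$$

For $0<\tau\le1$, call a subset $E$ of $J\cap E(\sigma,\lambda)$ *$\tau$-steep* if $|t-t'|\le\tau\|z(t)-z(t')\|$ for all $t,t'\in E$. The whole set $J\cap E(\sigma,\lambda)$ is 1-steep, because $t$ is a coordinate of $z$.

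If $E$ is $\tau$-steep, then $\operatorname{diam}z(E)\le\tau h_0$ by (19). Apply Lemma 3.1 with $h=\tau h_0$. The factor in (14) equals

$$C_1C_2c_0^{k-1}\tau^{k-2}\Big(\tau+\frac{\sqrt\varepsilon}{h_0}\Big)\le\tau':=\frac\tau2\max\{\tau,\varepsilon^{1/7}\}.$$

Hence $E$ is a union of at most $N$ sets that are $\tau'$-steep.

Iterate this step, starting from $\tau=1$. While $\tau\ge\varepsilon^{1/7}$ we have $\tau'=\tau^2/2$. Thus $\tau\le\varepsilon^{1/7}$ after at most $\log_2\ln(1/\varepsilon)+C$ steps, and $\tau\le\varepsilon^{4/7}$ after three more.

By (12), two points of an $\varepsilon^{4/7}$-steep set satisfy $|t-t'|\le C\varepsilon^{1/14}|t-t'|$, so they coincide when $\varepsilon$ is small. Each $J$ therefore contains at most $N^{\log_2\ln(1/\varepsilon)+C}$ points of $E(\sigma,\lambda)$. Summation over $J$ proves (18). ∎

**Theorem 3.2** Let Assumptions 2.1–2.3 hold with $k\ge3$, and let $1\le q<2$. There is a constant $A=A(n_2,l,k)$ such that, for all sufficiently small $\varepsilon$ and every segment in $X$,

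$$\|\dot y^\varepsilon-\dot y\|_{L^q(I)}\le C\varepsilon^{\beta(k,q)}\big(\ln(1/\varepsilon)\big)^A. \tag{20}$$

If $f$ and the $g_i$ are polynomials, the right-hand side can be replaced by $C\varepsilon^{1/q-1/2}$.

**Proof** Let $\Delta$ be a coordinate of $y^\varepsilon-y^{\varepsilon/2}$. Then $|\Delta|\le C\sqrt\varepsilon$ by Lemma 2.2, and $|\dot\Delta|\le\lambda_1:=C\varepsilon^{-1/2}$ by (12). Put $\lambda_0:=\varepsilon^{1/2-1/k}$. For $\lambda_0\le\lambda\le\lambda_1$, (13) and (18) give

$$\int_{\{\lambda<|\dot\Delta|\le2\lambda\}}|\dot\Delta|^qdt\le C\Big[\lambda^{q-1}\sqrt\varepsilon\,(\lambda\sqrt\varepsilon)^{-1/(k-1)}\Big]\big(\ln(1/\varepsilon)\big)^{\log_2N}.$$

The bracket is monotone in $\lambda$. It equals $\varepsilon^{q(1/2-1/k)}$ at $\lambda_0$ and $C\varepsilon^{q(1/q-1/2)}$ at $\lambda_1$, so it is at most $C\varepsilon^{q\beta(k,q)}$.

The interval $(\lambda_0,\lambda_1]$ is covered by $O(\ln(1/\varepsilon))$ ranges $(\lambda,2\lambda]$. The set $\{|\dot\Delta|\le\lambda_0\}$ contributes at most $C\lambda_0^q$. With $A:=1+\log_2N$ we obtain

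$$\|\dot y^\varepsilon-\dot y^{\varepsilon/2}\|_{L^q(I)}\le C\varepsilon^{\beta(k,q)}\big(\ln(1/\varepsilon)\big)^A .$$

Apply this to $\varepsilon,\varepsilon/2,\varepsilon/4,\dots$ and add. The series converges because $\beta(k,q)>0$, and Theorem 3.1 identifies the limit. This proves (20).

For polynomial data, take $k$ at least as large as the degrees. Divide $I$ into at most $C$ intervals $J$ with $\operatorname{diam}z(J)\le1$. Apply Lemma 3.1 with $h=1$ and with $\omega$ so small that (12) and (14) force $t=t'$. This gives $\#E(\sigma,\lambda)\le C$ for every $\lambda>0$, and hence $\int_I|\dot\Delta|\,dt\le C\sqrt\varepsilon$ by (13). Together with $|\dot\Delta|\le C\varepsilon^{-1/2}$, this yields $\|\dot\Delta\|_{L^q(I)}\le C\varepsilon^{1/q-1/2}$. We conclude by the same summation. ∎

**Corollary 3.1** Let Assumptions 2.1–2.3 hold and let $1\le q<2$.

(i) We have $y,\varphi\in W^{1,2}(\operatorname{int}X)$. The functions $\nabla y^\varepsilon$, $\nabla\varphi_\varepsilon$ and $\sum_ip_i\nabla_xg_i$ are bounded in $L^2(X)$, uniformly in $\varepsilon\in(0,1]$.

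(ii) We have $\nabla y^\varepsilon\to\nabla y$ and $\nabla\varphi_\varepsilon\to\nabla\varphi$ in $L^q(X)$.

(iii) If $k\ge3$, the bounds of Theorem 3.2 hold for $\|\nabla y^\varepsilon-\nabla y\|_{L^q(X)}$. If in addition $\nabla F$ is locally Lipschitz, they hold for $\|\nabla\varphi_\varepsilon-\nabla\varphi\|_{L^q(X)}$.

**Proof** Apply Theorems 2.1, 3.1 and 3.2 to the segments of $X$ parallel to the coordinate axes, and use Fubini's theorem. In (ii), the uniform bounds of Theorem 2.1 allow dominated convergence over the segments. This proves the claims about $y$.

The claims about $\varphi$ follow from the chain rule and Lemma 2.2. In (iii) the additional error is at most $C\sqrt\varepsilon\,(1+\|\nabla y\|)$ pointwise. The claim about $p$ follows from (5) and (10). ∎

## §4 Examples and lower bounds

The examples come from one lower-level problem with two variables and two coefficient functions $b=b(x)$ and $\theta=\theta(x)$:

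$$\begin{aligned}\min_{y\in\mathbf R^2}\quad& y_1+\tfrac12y_1^2+\tfrac12(y_2-\theta)^2\\ \text{s.t.}\quad& g_1=-y_1\le0,\qquad g_2=-y_2\le0,\\ &g_3=y_2^2-y_1-b\le0,\qquad g_4=y_1-1-b^2\le0.\end{aligned} \tag{21}$$

The last constraint serves only to bound the feasible set. Since $1+b+b^2>0$, a Slater point is obtained by taking $y_1$ slightly below $1+b^2$ and $y_2$ small and positive. Thus Assumptions 2.1–2.3 hold whenever $b,\theta\in C^k$. If $\theta=0$ and $b\ge0$, the solution is $y=(0,0)$.

Throughout this section $r\ge0$ is arbitrary, and $\varepsilon$ satisfies $0<\varepsilon\le1/100$ and $\varepsilon r\le1/10$.

**Lemma 4.1** Let $\theta=0$, and let $\psi_\varepsilon(b)$ be the second coordinate of the barrier solution of (21). Then

$$\psi_\varepsilon(b)-\psi_\varepsilon(0)\ge\sqrt\varepsilon/5\qquad\text{for all } b\ge21\varepsilon .$$

**Proof** Since $u_2=\varepsilon/y_2$, the equations (7) read

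$$u_1+u_3=1+(1+\varepsilon r)y_1+u_4,\qquad y_2^2=\frac{\varepsilon}{1+\varepsilon r+2u_3}. \tag{22}$$

In particular $u_1+u_3>1$ and $y_2^2<\varepsilon$.

If $b=0$, then $-g_3=y_1-y_2^2<y_1=-g_1$, so $u_3>u_1$ and $u_3>1/2$. Hence $\psi_\varepsilon(0)<\sqrt{\varepsilon/2}$.

If $b\ge21\varepsilon$, then $-g_3>20\varepsilon$, so $u_3<1/20$. Hence $\psi_\varepsilon(b)>\sqrt{5\varepsilon/6}$. Finally, $\sqrt{5/6}-\sqrt{1/2}>1/5$. ∎

Formula (22) explains the mechanism. The barrier keeps $y_2$ at a distance of order $\sqrt\varepsilon$ from a weakly active constraint, and this distance depends on the curvature $1+2u_3$ of the Lagrangian. The constraints $g_1$ and $g_3$ have the same $y$-gradient at the solution, so $u_3$ changes by a fixed amount while $b$ changes by only $O(\varepsilon)$.

**Theorem 4.1** In (21), let $n_1=1$, $\theta=0$ and $b(x)=x$, so that all data are polynomials of degree at most two. Then $y\equiv0$ on $[0,1]$, and for every $1\le q\le\infty$,

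$$\|\dot y^\varepsilon-\dot y\|_{L^q(0,1)}\ge\frac1{105}\,\varepsilon^{1/q-1/2}. \tag{23}$$

In particular the derivatives do not converge in $L^2(0,1)$, and they are unbounded in $L^q(0,1)$ for every $q>2$.

**Proof** By Lemma 4.1 and Hölder's inequality,

$$\frac{\sqrt\varepsilon}5\le\int_0^{21\varepsilon}|\dot y_2^\varepsilon|\,dx\le(21\varepsilon)^{1-1/q}\|\dot y_2^\varepsilon\|_{L^q(0,1)} .$$

This gives (23), since $21^{1-1/q}\le21$. ∎

**Remark** Theorem 4.1 shows that both bounds in (12), the range of $q$ in Theorem 3.1, and the polynomial case of Theorem 3.2 are sharp.

On segments this remains true under the rank condition of [9, Theorem 3.4]. In the absence of upper-level constraints, that condition requires the $(x,y)$-gradients of the $\nabla_{y_j}L$ and of the active $g_i$ to be linearly independent. Take $n_1=3$, $b=x_1$, $\theta=x_2$, and add $x_3y_1$ to the objective of (21). At $x=(t,0,0)$, $y=0$ with $0\le t\le1$, these gradients are among

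$$(0,0,1;1,0),\quad(0,-1,0;0,1+2u_3),\quad(0,0,0;-1,0),\quad(0,0,0;0,-1),\quad(-1,0,0;-1,0).$$

They are linearly independent, and (23) holds on this segment.

**Theorem 4.2** Let $k\ge2$ be an integer, and let $\eta$ be any positive function with $\eta(\varepsilon)\to0$ as $\varepsilon\searrow0$. There are a nonnegative $b\in C^k(\mathbf R)$ and a sequence $\varepsilon_j\searrow0$ such that problem (21) with $\theta=0$ has $y\equiv0$ and

$$\|\dot y^{\varepsilon_j}-\dot y\|_{L^q(0,1)}\ge\eta(\varepsilon_j)\,\varepsilon_j^{1/2-1/k}\qquad\text{for all } j \text{ and all } q\ge1 .$$

In particular, for $C^2$ data the convergence in Theorem 3.1 can be arbitrarily slow.

**Proof** Choose admissible $\varepsilon_j\searrow0$ with $\eta(\varepsilon_j)\le4^{-j}/5$ and $\varepsilon_j\le4^{-jk}$ for $j\ge1$. Put

$$m_j:=\lceil4^{-j}\varepsilon_j^{-1/k}\rceil\le2\cdot4^{-j}\varepsilon_j^{-1/k}.$$

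Divide $[2^{-j},2^{1-j}]$ into $m_j$ equal intervals. Their length lies between $2^{j-1}\varepsilon_j^{1/k}$ and 1.

Fix a nonnegative $C^\infty$ function with support in $(0,1)$ and maximum 1. Let $b_j$ consist of one rescaled copy of this function, of height $21\varepsilon_j$, on each of the $m_j$ intervals. The derivatives of $b_j$ of orders $0,\dots,k$ are bounded by $C2^{-jk}$. Hence $b:=\sum_jb_j$ is a nonnegative $C^k$ function, and $y\equiv0$.

By Lemma 4.1, each of the $m_j$ intervals contributes at least $\sqrt{\varepsilon_j}/5$ to $\int_0^1|\dot y_2^{\varepsilon_j}|\,dx$. This integral is therefore at least $4^{-j}\varepsilon_j^{1/2-1/k}/5$. On $(0,1)$ every $L^q$ norm is at least the $L^1$ norm. ∎

Theorems 4.1 and 4.2 show that neither term in (6) can be increased. With $F(x,y)=y_2$, the same lower bounds hold for $\nabla\varphi_\varepsilon-\nabla\varphi$.

The next example shows that convergence in the mean does not extend to limits of stationary points. Weak stationarity in the sense of [9, Definition 3.1] requires, among other conditions, that for some $u,\mu,\eta^g,\eta^G$,

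$$0=\nabla F+\sum_i\eta_i^g\nabla g_i+\sum_i\eta_i^G\nabla G_i+\nabla(\nabla_yL)^\top\mu, \tag{24}$$

where $\nabla$ is taken with respect to $(x,y)$.

**Theorem 4.3** Consider (BP) with $n_1=1$, $F=x+30y_2$, $G=x^2-1$, and the lower level (21) with $\theta=0$ and $b=x^2$. Problem $(\mathrm P^\varepsilon)$ has strict local minimizers that converge to the origin as $\varepsilon\searrow0$. Along them, $u$ and $\mu$ are bounded and

$$\tfrac1{15}\,\varepsilon^{-1/2}\le\|p\|\le C\varepsilon^{-1/2}.$$

The origin is not weakly stationary, and $\varphi(x)=x$.

**Proof** Since $b\ge0$, we have $y\equiv0$ and $\varphi(x)=x$. Also $\varphi_\varepsilon(x)=x+30\psi_\varepsilon(x^2)$. Lemma 4.1 gives

$$\varphi_\varepsilon(\pm5\sqrt\varepsilon)-\varphi_\varepsilon(0)\ge-5\sqrt\varepsilon+6\sqrt\varepsilon>0 .$$

Hence $\varphi_\varepsilon$ has a local minimizer $x^\varepsilon$ with $|x^\varepsilon|<5\sqrt\varepsilon\le1/2$. It is strict because $\varphi_\varepsilon$ is real analytic and not constant. The points $(x^\varepsilon,y^\varepsilon(x^\varepsilon))$ are strict local minimizers of $(\mathrm P^\varepsilon)$. Their convergence and the upper bounds follow from Lemma 2.2 and (10).

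Here $\nabla^2_{xy}L=0$, so (5) gives

$$1=2x^\varepsilon p_3+4(x^\varepsilon)^3p_4\le15\sqrt\varepsilon\,\|p\| .$$

At $x=0$ the $x$-derivatives of $G$, of all $g_i$ and of $\nabla_yL$ vanish. The $x$-component of (24) would therefore read $0=1$. ∎

The last example concerns the exact solution map, and so applies to every smoothing method. As in Robinson's example [6], it uses active constraints with nearly dependent gradients.

**Theorem 4.4** In (21), let $n_1=2$ and $b=x_1$, and let $\theta=\exp(-1/x_2)$ for $x_2>0$ and $\theta=0$ otherwise. The data are then $C^\infty$. Put $X=[0,1]^2$.

(i) For every $q>2$, $\nabla y\notin L^q(X)$.

(ii) There is a $c>0$ such that, for all $1\le q\le2$, all $\Lambda\ge1$ and every $\Lambda$-Lipschitz map $\tilde y:X\to\mathbf R^2$,

$$\|\nabla\tilde y-\nabla y\|_{L^q(X)}\ge c\,\Lambda^{1-2/q}(\ln3\Lambda)^{-2}. \tag{25}$$

**Proof** Fix $x_2\in(0,1]$. At $x_1=\theta^2$ the solution is $(0,\theta)$. At $x_1=0$ it satisfies $y_1=y_2^2$ and $3y_2+2y_2^3=\theta$, so $y_2\le\theta/3$. Thus $y_2$ increases by at least $2\theta/3$ between $x_1=0$ and $x_1=\theta^2$.

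If $\Lambda\theta\le1/3$, then $\tilde y_2$ changes by at most $\theta/3$ on this interval. By Theorem 2.1, $y_2$ is absolutely continuous there, so Hölder's inequality gives

$$\int_0^{\theta^2}|\partial_{x_1}(y_2-\tilde y_2)|^q\,dx_1\ge(\theta/3)^q\,\theta^{2(1-q)}=3^{-q}\theta^{2-q}. \tag{26}$$

For (i), take $\tilde y=0$ and $\Lambda=1$. When $2<q<\infty$, the right-hand side of (26) is not integrable in $x_2$ near 0. The case $q=\infty$ follows.

For (ii), integrate (26) over those $x_2$ for which $\ln3\Lambda\le1/x_2\le1+\ln3\Lambda$. They form a subinterval of $(0,1)$ of length at least $\frac12(\ln3\Lambda)^{-2}$, on which $1/(9\Lambda)\le\theta\le1/(3\Lambda)$. Taking $q$-th roots gives (25). ∎

By (12), $y^\varepsilon$ is $\Lambda$-Lipschitz on $X$ with $\Lambda=C\varepsilon^{-1/2}$. For $C^\infty$ data and $1<q<2$, choose $k\ge q/(q-1)$ in Corollary 3.1. The error of $\nabla y^\varepsilon$ is then $O(\Lambda^{1-2/q})$ up to a logarithmic factor. By (25), no approximation with the same Lipschitz bound has a better worst-case exponent.

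## §5 Conclusion

This paper studied the regularized barrier relaxation for a strongly convex lower level with locally uniformly bounded feasible sets and Slater points. Without a bound on the multipliers $p$, limits of local minimizers of the relaxation need not be weakly stationary. The derivatives of the relaxed solution nevertheless stay locally bounded in $L^2$, and their convergence in $L^q$ is guaranteed exactly for $q<2$.

For $C^k$ data with $k\ge3$ and $1\le q<2$, the worst-case exponent is $\min\{1/q-1/2,\ 1/2-1/k\}$. The upper and lower bounds agree up to a constant for polynomial data and up to a power of $\ln(1/\varepsilon)$ in general. We have not determined whether this logarithmic factor is needed.
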